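# On the Smoothed Complexity of Tracking Optimal Grasping Forces and Time-Varying Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—During manipulation, the max-det problem that determines the finger forces changes with the load and the contacts. We bound the cost of following its optimum through an entire motion, for hands and for general semidefinite constraints. The data are analytic in time, with uniformly independent constraints and uniform primal and dual strict feasibility, all measured by one number $\beta$. The cost and the right-hand side receive a small constant offset, drawn from a truncated Gaussian of scale $\sigma$. For the perturbed problem, with matrices of order $n$ and barrier weight $\mu$, extrapolation and one Newton step per sample track the optimum apart from some restarts. At every sampling rate, the expected number of restarts is at most a polynomial in $n$, $\beta$, $1/\sigma$ and $\log(1/\mu)$. For polynomial data of degree $D$, a feasible $\varepsilon$-optimal trajectory of the perturbed semidefinite program is computed in an expected number of real arithmetic operations polynomial in $n$, $\beta$, $1/\sigma$, $D$ and $\log(1/\varepsilon)$. Neither nondegeneracy nor strict complementarity is assumed. For a hand with polynomial data, a polynomial restart bound holds without perturbation. In contrast, on a two-fingered grasp, the warm-started Newton algorithm needs $\Omega(\mu^{-1/2})$ samples to keep the Riemannian length of its steps at most $1/2$.**

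***Index Terms*—Grasping force optimization, Newton algorithm, parametric semidefinite programming, path following, smoothed analysis.**

## I. Introduction

A hand that manipulates an object has to solve a continuum of force optimization problems, because the load and the contacts move. Buss *et al.* [2], Han *et al.* [3], and Helmke *et al.* [4] expressed each of them as a max-det problem. Liu, Xu, and Li [1] placed the resulting algorithms in a common geometric setting and proved that a full Newton step at least squares the Riemannian norm of the gradient. These results concern a frozen instance. They leave open the cost of following the optimum through a whole motion.

There are two obstacles. One is combinatorial: even a parametric linear program can have exponentially many pieces [5]. The other is curvature. A contact that is close to slipping moves along a curved boundary, where the region of quadratic convergence is thin.

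For linear programs, Spielman and Teng [6] showed that a small random perturbation removes the first obstacle. Kelner and Spielman [7] and Bach *et al.* [8] obtained polynomial bounds by randomizing only the right-hand side and the objective. These are the closest predecessors of our result. They count vertices and edges, whereas the optimum of a semidefinite program moves along curved arcs.

In the semidefinite case, generic instances are nondegenerate [9], and the local behavior of solution trajectories has been classified [10]. These results are qualitative. The tracking guarantees in [11], [12] assume strong convexity, or nondegeneracy and strict complementarity, throughout the motion. Warm-start theory tolerates changes of the data proportional to the barrier weight [13]. The perturbation analyses in [14], [15] treat single instances, whereas a trajectory may be forced to cross degenerate instances. This also distinguishes our problem from complex homotopy methods [16], whose random paths avoid the singular set. We know of no earlier smoothed bound for a whole semidefinite trajectory that is polynomial in the dimension and in the logarithm of the accuracy.

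We prove such a bound under Assumption 1 below, in exact real arithmetic. First, we show that after a small perturbation of the cost and the load, the reciprocal of the radius of analyticity of the optimum has a polynomially bounded mean (Theorem 1). Second, we deduce bounds for fixed-rate tracking and, with polynomial data, for computing the whole trajectory (Theorems 2 and 3). The constraint matrices may vary with time and are not perturbed. Third, we remove the perturbation when the data are polynomial and the number of equations is fixed, as it is for a hand (Theorem 4). Finally, we give a lower bound for the usual warm start.

Section II states the model, and Section III treats the Newton step. Section IV gives the tracking algorithms, and Section V supplies their initial points. Section VI contains the complexity bounds, and Section VII the comparison with warm starts. Section VIII concludes.

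## II. Time-Varying Force Optimization as a Max-Det Problem

Let $\mathcal H$ be the space of block diagonal matrices of order $n$ with a fixed pattern of real symmetric or complex Hermitian blocks. It has inner product $\operatorname{Tr}(XY)$ and real dimension $d\le n^2$. We use the Frobenius norm for matrices and the operator norm for linear maps on $\mathcal H$. The open ball in the complexification $\mathcal H+\mathrm i\mathcal H$ is written $\mathbb B(x,r)$.

Divide the friction components of a finger force by their friction coefficients. The soft finger constraint then reads [4]

$$\begin{bmatrix}x_3+x_1&x_2-\mathrm ix_4\\ x_2+\mathrm ix_4&x_3-x_1\end{bmatrix}>0, \tag{1}$$

where $x_3$ is the normal force. A point contact has $x_4=0$.

*Problem 1: Time-Varying Max-Det Problem:* Given $0<\mu\le1$, find for each $t\in[0,1]$ the solution $P^*(t)\in\mathcal H$ of

$$\begin{aligned}\min\ &\operatorname{Tr}(C(t)P)-\mu\log\det P\\ \text{subject to }\ &\operatorname{Tr}(B_i(t)P)=f_i(t),\quad i=1,\dots,m,\qquad P>0.\end{aligned}$$

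Here $C,B_i\in\mathcal H$ and $m\ge1$. A $k$-fingered hand has $n=2k$ and $m=6$, and division by $\mu$ gives the objective of [1]. The *associated semidefinite program* minimizes $\operatorname{Tr}(CP)$ under the same equations and $P\succeq0$.

Put $T=\{X\in\mathcal H:\operatorname{Tr}(B_iX)=0\ \forall i\}$. Call $P$ *feasible* if it satisfies the equations, and $S$ *dual feasible* if $S\in C+T^\perp$. If both conditions can be met by positive definite matrices, then $P^*$ exists. It is the unique feasible $P>0$ for which $\mu P^{-1}$ is dual feasible. We write $S^*=\mu(P^*)^{-1}$.

*Assumption 1:* The nominal data satisfy the following for some $\beta\ge2$.

1. $C$, $B_i$ and $f$ extend holomorphically to the points within distance $1/\beta$ of $[0,1]$, with norms at most $\beta$.
2. The Gram matrix $[\operatorname{Tr}(B_iB_j)]$ is at least $I/\beta$ on $[0,1]$.
3. For each $t$ there are a feasible $P^0$ and a dual feasible $S^0$ with eigenvalues in $[1/\beta,\beta]$.

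*Perturbation:* Let $0<\sigma\le1/(4n\beta^2)$. Draw $(\Delta C,\Delta f)\in\mathcal H\times\mathbb R^m$ from the centered Gaussian with covariance $\sigma^2I$, conditioned on

$$\|(\Delta C,\Delta f)\|\le1/(2\beta^2). \tag{2}$$

By Markov's inequality, (2) has probability at least $1/2$. Add this one offset to $C(t)$ and $f(t)$ for all $t$. Unless stated otherwise, Problem 1 refers to the perturbed data.

Under (2), $P^0$ and $S^0$ can be corrected to feasible and dual feasible matrices $P^1,S^1$ with eigenvalues in $[1/(2\beta),2\beta]$. Since $P^*-P^1$ and $S^*-S^1$ are orthogonal,

$$\operatorname{Tr}(P^*S^1)+\operatorname{Tr}(S^*P^1)=n\mu+\operatorname{Tr}(P^1S^1)\le5n\beta^2.$$

Hence, with $b=10n\beta^3$,

$$\operatorname{Tr}P^*+\operatorname{Tr}S^*\le b. \tag{3}$$

The eigenvalues of $P^*$ and $S^*$ therefore lie in $[\mu/b,b]$. We set

$$\kappa=b^2/\mu,\qquad \ell=\log(2/\mu).$$

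Inequality (3) implies $\kappa\ge4n^2$. The notation $x\lesssim y$ means $x\le c(n\beta/\sigma)^c\,y$ for an absolute constant $c$. Constants in $O(\cdot)$ are absolute.

## III. Riemannian Metric and the Newton Step

For $P>0$ put $\|X\|_P=\|P^{-1/2}XP^{-1/2}\|$ and $\operatorname{err}(P)=\|P-P^*\|_{P^*}$. The Newton step from $P>0$, feasible or not, is

$$P^+=2P-PSP/\mu,\qquad S=C-\sum_iy_iB_i, \tag{4}$$

where $y$ is chosen to make $P^+$ feasible. This is one linear system with matrix $[\operatorname{Tr}(B_iPB_jP)]$. The length of the step is $\lambda(P)=\|P^+-P\|_P$. For feasible $P$, (4) is the recursion of [1, Theorem 4]. All these notions are invariant under congruence [1, Section VI].

*Lemma 1:*

(a) If $\operatorname{err}(P)\le1/4$, then $\operatorname{err}(P^+)\le2\operatorname{err}(P)^2$ and $\lambda(P)\le2\operatorname{err}(P)$.

(b) If $\lambda(P)\le1/2$, then $P^+>0$ and $\operatorname{err}(P^+)\le2\lambda(P)^2$.

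*Proof:* (a) Put $E=P-P^*$ and $r=\operatorname{err}(P)$. Then

$$P^+-P^*=-E(P^*)^{-1}E+P(S^*-S)P/\mu.$$

The left side lies in $T$, and the last term is orthogonal to $T$ in the metric at $P$. Thus $\|P^+-P^*\|_P\le\|E(P^*)^{-1}E\|_P$. Comparing the norms at $P$ and $P^*$ gives $\operatorname{err}(P^+)\le r^2(1+r)/(1-r)\le2r^2$. It also gives $\lambda\le(r+2r^2)/(1-r)\le2r$.

(b) Take $P=I$. Then $P^+>0$ and, as in the Appendix of [1],

$$(P^+)^{1/2}(S/\mu)(P^+)^{1/2}-I=-(P^+-I)^2.$$

Now change the frame so that $P^+=I$. Then $\|S/\mu-I\|\le\lambda^2$. Let $x_i$ be the eigenvalues of $P^*$, and let $r=\|P^*-I\|$. Orthogonality of $S-S^*$ and $I-P^*$ yields

$$\frac{r^2}{1+r}\le\sum_i\frac{(x_i-1)^2}{x_i}\le\lambda^2r.$$

Hence $r\le\lambda^2/(1-\lambda^2)$, and $\operatorname{err}(P^+)\le r/(1-r)\le2\lambda^2$. □

## IV. Tracking Algorithms and Order Selection

Choose an integer $q$ with $2^q\ge8\kappa$, and put $\eta=8^{-q}$. Call $P$ *admissible at $t$* if $P>0$ and $\lambda(P)\le\eta$ for the problem at time $t$. We then call $P^+$ a *certified solution*. By Lemma 1, it is feasible and positive definite, with error at most $2\eta^2$. A *cold start* is a call to Algorithm 3 below, which returns a certified solution.

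### A. Tracking at a Fixed Rate

Polynomial extrapolation is a classical predictor [17]. We let its order grow with $\log\kappa$.

*Algorithm 1: Extrapolated Newton Algorithm:* Let $t_j=jh\le1$. For $j\ge q$, form

$$\hat P=\sum_{i=1}^q(-1)^{i-1}\binom qiP_{j-i}.$$

If $\hat P$ is admissible at $t_j$, set $P_j=\hat P^+$. Otherwise, and for $j<q$, obtain $P_j$ by a cold start.

The test and the step share one linear system. The algorithm needs no derivatives and no future data.

### B. Computing the Whole Trajectory

*Algorithm 2: Bisection Algorithm:* Begin with $[0,1]$. Given an interval $[\tau,\tau+qh]$, make cold starts at $\tau+ih$ for $0\le i<q$. Interpolate the results by a polynomial $\hat P$ of degree less than $q$. Accept the interval if $\hat P(t)$ is admissible at all of its points. Otherwise bisect it and treat both halves in the same way.

Suppose that the data are polynomials of degree at most $D$. Then the leading minors of $\hat P$, and $\lambda^2=\operatorname{Tr}((I-S\hat P/\mu)^2)$, are rational in $t$ of degree $O(n^2(D+q))$. Sturm sequences perform the test with a number of operations polynomial in $n,D,q$.

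### C. A Condition for Acceptance

By the implicit function theorem, $P^*$ is real analytic on $[0,1]$. Let $R(t)$ be the supremum of the radii of discs centered at $t$ to which $P^*$ extends holomorphically with $\|P^*\|\le2b$.

*Lemma 2:* Let $\hat P$, of degree less than $q$, interpolate certified solutions at $\tau+ih$, $0\le i<q$. Suppose that $R\ge17qh$ at some point of $[\tau,\tau+qh]\subseteq[0,1]$. Then $\hat P(t)$ is admissible throughout this interval.

*Proof:* At any point of the interval, the $j$th nearest node is at distance at most $jh$. The $i$th Lagrange basis polynomial is therefore bounded by $q\binom{q-1}i$, and these bounds sum to at most $3^q$. Each interpolated value is within $2b\eta^2$ of the optimum.

Cauchy's estimate gives $\|(P^*)^{(q)}\|/q!\le2b(16qh)^{-q}$ on the interval. So the interpolation remainder is at most $2b\,16^{-q}$. Since $\|X\|_{P^*}\le(b/\mu)\|X\|$,

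$$\operatorname{err}(\hat P(t))\le2\kappa\,(3^q\eta^2+16^{-q})\le4\kappa2^{-q}\eta\le\eta/2.$$

Apply Lemma 1(a). □

## V. Initial Point Algorithm

We use a standard infeasible-start homotopy, as in [18]. It requires no feasible point.

*Algorithm 3: Cold Start:* For $s\in[0,1]$, replace $C$, $f_i$ and $\mu$ by

$$(1-s)C+sbI,\qquad(1-s)f_i+sb\operatorname{Tr}B_i,\qquad\mu_s=(1-s)\mu+sb^2.$$

Start from the optimum $bI$ at $s=1$. While $s>1/(30n\kappa)$, multiply $s$ by $1-1/(31n)$ and take one Newton step. Then set $s=0$ and take Newton steps until one has length at most $\eta$.

*Lemma 3:* Algorithm 3 takes $O(nq)$ Newton steps.

*Proof:* Let $Q_s$ be the optimum at $s$. Define

$$\bar P=(1-s)P^*+sbI,\qquad\bar S=((1-s)S^*+sbI)/\mu_s.$$

Then $Q_s-\bar P\in T$, $Q_s^{-1}-\bar S\in T^\perp$ and $\operatorname{Tr}(\bar P\bar S)\le2n$. Orthogonality gives

$$\operatorname{Tr}(\bar PQ_s^{-1})+\operatorname{Tr}(\bar SQ_s)\le3n.$$

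Put $\omega=\min(1/s,\kappa)$, and let primes denote derivatives in $s$. We have $bI\preceq\omega\bar P$, $bI\preceq\omega\mu_s\bar S$ and $0\le\mu_s'/\mu_s\le\omega$. Therefore $0\preceq\bar P'\preceq\omega\bar P$ and $-\omega\bar S\preceq\bar S'\preceq\omega\bar S$.

In a fixed frame in which $Q_s=I$ at the given $s$, we have $Q_s'-\bar P'\in T$ and $Q_s'+\bar S'\in T^\perp$. It follows that $\|Q_s'\|_{Q_s}\le3n\omega$.

Each change of $s$ thus moves the optimum along a path of Riemannian length at most $0.1$. An error of at most $0.1$ grows to at most $0.1e^{0.1}+e^{0.1}-1<0.22$. By Lemma 1(a), one step brings it back below $0.1$. There are $O(n\log(n\kappa))=O(nq)$ changes of $s$, followed by $O(\log q)$ final steps. □

## VI. Complexity Analysis

### A. Monotone Coordinates

Fix $t$, and let $\pi$ be the orthogonal projection onto $T$. Let $P^\flat\in T^\perp$ be the least-norm solution of the equations, and put $a=P^\flat-\pi C$.

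We use the smoothing variable of noninterior continuation methods [19]. For $w\in\mathcal H$, set

$$Y(w)=(w^2+4\mu I)^{1/2},\qquad g(w)=\lambda_{\min}(Y(w))\ge2\sqrt\mu.$$

The function $g$ is 1-Lipschitz. The matrices $(Y\pm w)/2$ are positive definite with product $\mu I$. Hence $(Y+w)/2=P^*$ exactly when

$$F(w):=\tfrac12\big(w+(I-2\pi)Y(w)\big)=a. \tag{5}$$

The solution is $w=P^*-S^*$, at which $\|w\|$, $\|Y\|$ and $g$ are at most $b$.

Let $w_i$ be the eigenvalues of $w$, and $Y_i$ the corresponding eigenvalues of $Y$. The derivative $DY$ is self-adjoint, with eigenvalues of the form $(w_i+w_j)/(Y_i+Y_j)$. Thus $\|DY\|\le\|w\|/(\|w\|^2+4\mu)^{1/2}$. Since $I-2\pi$ is orthogonal, $J=DF$ satisfies

$$\|J\|\le1,\qquad\langle v,Jv\rangle\ge\frac{\mu}{\|w\|^2+4}\|v\|^2. \tag{6}$$

Next we apply Minty's parametrization of a monotone map; see [20] for its use in bounding derivatives. Put $\alpha=\sigma^2/(d\beta^2b)$. The strongly monotone map $F+\alpha\,\mathrm{id}$ is a diffeomorphism of $\mathcal H$. Its inverse $W$ is $(1/\alpha)$-Lipschitz. Define

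$$\Psi(u)=F(W(u))=u-\alpha W(u),\qquad\delta(u)=\det D\Psi(u).$$

The map $\Psi$ is injective, and $D\Psi=J(J+\alpha I)^{-1}$. By (6), $\|D\Psi\|\le1$ and $\delta\ge(\mu/(2\|W\|^2+8))^d$. So there is $L$ with $1\le L\lesssim\ell$ such that

$$e^{-L}\le\delta(u)\le1\quad\text{whenever }\|W(u)\|\le b+2. \tag{7}$$

*Proposition 1:* Let $u\in\mathcal H$, $w=W(u)$, $g=g(w)$ and

$$\varrho(u)=\alpha^2g/(240d).$$

The maps $W$, $Y\circ W$, $\Psi$ and $\delta$ extend holomorphically to $\mathbb B(u,\varrho(u))$. On this ball, $W$ and $Y\circ W$ stay within $g/2$ of their values at $u$, and

$$\|D(Y\circ W)\|\le8/\alpha,\qquad|\delta|\le3,\qquad\|(D\Psi)^{-1}\|\le3/|\delta|\ \text{ where }\delta\ne0.$$

*Proof:* Let $\mathcal LZ=Y(w)Z+ZY(w)$, so that $\|\mathcal L^{-1}\|\le1/(2g)$. The equation $(Y(w)+Z)^2=(w+E)^2+4\mu I$ is equivalent to

$$Z=DY(w)E+\mathcal L^{-1}(E^2-Z^2).$$

For complex $E$ with $\|E\|<g/4$, the right side maps $\{\|Z\|\le g/2\}$ into itself with Lipschitz constant at most $1/2$. The fixed point is holomorphic in $E$. For $E\in\mathcal H$, it gives the positive square root. This extends $Y$ to $\mathbb B(w,g/4)$.

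On $\mathbb B(w,g/8)$, Cauchy's estimate gives $\|DY\|\le4$. Schwarz's lemma then gives $\|J(w')-J(w)\|\le20\|w'-w\|/g$. This is at most $\alpha/2$ on $\mathbb B(w,\alpha g/40)$, while $\|(J(w)+\alpha I)^{-1}\|\le1/\alpha$.

By the contraction proof of the inverse function theorem, $W$ extends to $\mathbb B(u,\alpha^2g/80)$. It takes values in $\mathbb B(w,\alpha g/40)$, and $\|DW\|\le2/\alpha$.

On that ball, $D\Psi=I-\alpha DW$ differs from $D\Psi(u)$ by at most $3$. Schwarz's lemma now gives $\|D\Psi\|\le1+1/d$ on $\mathbb B(u,\varrho(u))$. Consequently, the determinant and the norm of the adjugate of $D\Psi$ are both at most $3$ in modulus. □

Write $\delta(u+v)=\sum_{j\ge0}\delta_j(u;v)$, with $\delta_j$ homogeneous of degree $j$ in $v$. Define

$$\gamma(u,v)=\sup_{j\ge1}\left|\frac{\delta_j(u;v)}{\delta(u)}\right|^{1/j},\qquad\gamma(u)=\sup_{v\in\mathbb B(0,1)}\gamma(u,v).$$

*Proposition 2:* If $\Psi(u)=a(t)$, then

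$$\frac1{R(t)}\lesssim\frac1{\delta(u)}\left(\frac1{\varrho(u)}+\gamma(u)\right). \tag{8}$$

In particular, $\log(1/R(t))\lesssim\ell$ for every offset satisfying (2).

*Proof:* Let $s=\min(\varrho(u),1/(3\gamma(u)))\le1$. On $\mathbb B(u,s)$ we have $|\delta|\ge\delta(u)/2$, and hence $\|(D\Psi)^{-1}\|\le6/\delta(u)$.

By Assumption 1 and Cauchy's estimate, the Gram matrix remains invertible on a disc about $t$ of radius $\gtrsim1$. On such a disc, $\pi$ and $a$ are holomorphic with derivatives $\lesssim1$.

Keep $W$ and $\Psi$ as defined at time $t$. Equation (5) at time $t+z$ becomes

$$H(z,u'):=\Psi(u')-\big(\pi(t+z)-\pi(t)\big)Y(W(u'))-a(t+z)=0.$$

By Proposition 1, there is $r_0\gtrsim\delta(u)$ such that, for $|z|<r_0$ and $u'\in\mathbb B(u,s)$,

$$\|(D_{u'}H)^{-1}\|\le12/\delta(u),\qquad\|\partial_zH\|\lesssim1.$$

The holomorphic differential equation $du'/dz=-(D_{u'}H)^{-1}\partial_zH$, with $u'(0)=u$, therefore has a solution in $\mathbb B(u,s)$ on a disc of radius $\gtrsim\delta(u)s$. The solution satisfies $H=0$ and is real when $t+z\in[0,1]$. Along it, $(Y\circ W+W)/2$ extends $P^*$ and has norm at most $2b$. This proves (8).

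Finally, (7) and Cauchy's estimate give $\gamma(u)\le3e^L/\varrho(u)$, and $\varrho(u)\gtrsim\sqrt\mu$. □

### B. Smoothed Bounds

The factor $1/\delta$ in (8) can be very large. However, $\delta$ is also the Jacobian determinant of the change of variables $a=\Psi(u)$, so this factor cancels in the mean.

*Theorem 1:* Under Assumption 1 and the perturbation of Section II, every $t\in[0,1]$ satisfies

$$\mathbb E\,[1/R(t)]\lesssim\ell^4.$$

*Proof:* See the Appendix. □

In particular, $\Pr[R(t)<r]\lesssim r\ell^4$. The linear dependence on $r$ is what makes the next bound independent of the sampling rate.

*Theorem 2:* Under the hypotheses of Theorem 1, for every $h\in(0,1]$, Algorithm 1 returns a certified solution at every sample. It takes at most one Newton step per sample outside its cold starts, and

$$\mathbb E[\text{number of cold starts}]\lesssim q\ell^4.$$

Each cold start takes $O(nq)$ Newton steps. The least permitted order satisfies $q\lesssim\ell$.

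*Proof:* By Lemma 2, a cold start at $j\ge q$ requires $R(t_j)<17qh$. This has probability $\lesssim qh\ell^4$, and there are at most $1/h$ such indices. Add the first $q$ samples and use Lemma 3. □

*Theorem 3:* In addition to the hypotheses of Theorem 1, let the data be polynomials of degree at most $D$. Then Algorithm 2 terminates with

$$\mathbb E[\text{number of accepted intervals}]\lesssim\ell^5.$$

Its piecewise rational output $\hat P(t)^+$ is a certified solution for every $t\in[0,1]$.

For $0<\varepsilon\le1$, take $\mu=\varepsilon/(2n)$ and the least permitted $q$. The output is then feasible and $\varepsilon$-optimal for the associated perturbed semidefinite program at every $t$. The expected number of arithmetic operations and comparisons is polynomial in $n$, $\beta$, $1/\sigma$, $D$ and $\log(2/\varepsilon)$.

*Proof:* There are $2^j$ dyadic intervals of length $2^{-j}$. By Lemma 2, one of them can be rejected only if $R<17\cdot2^{-j}$ at its left endpoint. Thus the expected number of rejections at each level is $\lesssim\ell^4$. By Proposition 2, the number of levels with any rejection is $\lesssim\ell$. The number of accepted intervals exceeds the number of rejections by one. Each interval costs $q$ cold starts, one interpolation and one test.

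For a certified $P$ and any feasible $P'\succeq0$,

$$\operatorname{Tr}(C(P-P'))\le\operatorname{Tr}(S^*P)\le\mu\big(n+\sqrt n\operatorname{err}(P)\big)\le2n\mu.\qquad\square$$

### C. Hands Without Perturbation

When $m$ is fixed, algebraic degree can replace randomness. The principle that algebraic functions need few analytic charts is known [21].

*Theorem 4:* Let the data be polynomials of degree at most $D\ge1$, with no perturbation. Suppose that, on $[0,1]$, the $B_i$ are independent and the optimum exists and satisfies (3) for some $b$. Use this $b$ in the algorithms. For every $h\in(0,1]$, Algorithm 1 makes $O(m^2n^{m+4}Dq)$ cold starts. For a $k$-fingered hand and the least permitted $q$, this is $O(k^{10}D\log\kappa)$.

*Proof:* Write $S(t,y)=C-\sum y_iB_i$. The optimal multiplier $y(t)$ solves

$$G_i(t,y):=\mu\operatorname{Tr}(B_i\operatorname{adj}S)-f_i\det S=0,\qquad i=1,\dots,m.$$

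These equations have degrees at most $(n+1)D$ in $t$ and $n$ in $y$. On the path, $\partial G/\partial y$ is a positive multiple of $[\operatorname{Tr}(B_iS^{-1}B_jS^{-1})]$. So $\mathcal J=\det(\partial G/\partial y)$ does not vanish there, and the path lies on one irreducible curve component of $\{G=0\}$.

Let $\psi$ be one of the functions $y_i$, $\mathcal J$, $\det S$, or an orthonormal coordinate of $\mu S^{-1}/b$. Its numerator and denominator have degrees at most $m$ times the bounds above. Let $p_\psi(t,x)$ be an irreducible polynomial that vanishes at $x=\psi(t,y(t))$.

If $\psi$ is constant on the path, then $\deg_tp_\psi=0$. Otherwise, for generic $x$, the roots of $p_\psi(\cdot,x)$ are simple and lift to isolated solutions of $G=0$, $\psi=x$. The two-homogeneous Bézout theorem [22] bounds the isolated zeros of $m+1$ polynomials of degrees $(d_j,e_j)$ in $(t,y)$ by $\sum_jd_j\prod_{l\ne j}e_l$. In both cases,

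$$\deg_tp_\psi\le m(m+1)(n+1)n^mD.$$

Let $\mathcal Z\subset\mathbb C$ consist of the zeros of the following polynomials in $t$:

- the leading coefficients in $x$ of the $p_{y_i}$;
- $p_{\mathcal J}(\cdot,0)$ and $p_{\det S}(\cdot,0)$;
- $p_\psi(\cdot,2)$ and $p_\psi(\cdot,3)$, for each coordinate $\psi$.

None of these is the zero polynomial, by irreducibility and because the coordinates lie in $[-1,1]$ on the path. Thus $|\mathcal Z|=O(m^2n^{m+3}D)$.

The function $y$ continues holomorphically to any disc about $t$ that avoids $\mathcal Z$. Indeed, on a smaller concentric disc it is bounded. Its limit points over the boundary have $\mathcal J\ne0$, so the implicit function theorem continues it further.

On the whole disc, $\det S\ne0$, and each coordinate omits the values $2$ and $3$ and has modulus at most $1$ at the center. By Schottky's theorem, it is bounded by an absolute constant $c_0\ge1$ on the disc of half the radius. There $\|P^*\|\le c_0nb$, and Schwarz's lemma yields

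$$R(t)\ge\operatorname{dist}(t,\mathcal Z)/(4c_0n).$$

By Lemma 2, each point of $\mathcal Z$ accounts for $O(nq)$ cold starts after the first $q$. □

## VII. Comparison With the Warm-Started Newton Algorithm

Let two soft fingers with unit friction coefficients pinch an object at $(0,0,\pm1)$, with normals along the third axis. Take $C=I$ and the load $f(t)=(2,2t,0,0,0,0)$. Assumption 1 holds with an absolute $\beta$, so $b$ is an absolute constant.

*Proposition 3:* For this grasp and every offset satisfying (2), the relation $P^*(s)\preceq\rho P^*(t)$ implies $|s-t|\le\sqrt{6b\rho\mu}$.

*Proof:* Force and moment balance determine the tangential force of each finger. It equals $(1,t)$ plus a constant vector of norm at most $1/8$. Its value at time $s$ is therefore at distance at least $|s-t|/2$ from the line spanned by its value at time $t$.

Increasing both normal forces equally preserves balance, so $I\in T$. Hence $\operatorname{Tr}S^*=\operatorname{Tr}(I+\Delta C)\ge3$. Some block of $P^*(t)$ thus has a unit eigenvector $v$ with eigenvalue at most $4\mu/3$, which we take to be its smaller one.

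For this block, put $x=(x_1,x_2,x_4)$ and $\hat x=x(t)/\|x(t)\|$. By (1),

$$v^*P^*(s)v=x_3(s)-\langle\hat x,x(s)\rangle\ge\frac{\operatorname{dist}(x(s),\mathbb R\hat x)^2}{2\|x(s)\|}\ge\frac{(s-t)^2}{4b}.$$

The left side is at most $4\rho\mu/3$. □

Now let $\operatorname{err}(P_0)\le1/2$, and obtain $P_j$ by one Newton step from $P_{j-1}$ with the data at $t_j$. Suppose that all steps have length at most $1/2$. Lemma 1(b) gives

$$P^*(t_{j-1})\preceq2P_{j-1}\preceq4P_j\preceq6P^*(t_j).$$

Covering $[0,1]$ then requires at least $1/(6\sqrt{b\mu})$ samples, however they are placed. On the same grasp, Theorem 4 shows that $O(\log(2/\mu))$ samples already let Algorithm 1 solve any fixed fraction less than one of them with a single step.

## VIII. Conclusion

Under Assumption 1, a small random offset of the cost and the load makes the whole max-det trajectory easy to follow. The expected effort, beyond one Newton step per sample, is polynomial in the dimension, $\beta$, $1/\sigma$ and $\log(1/\mu)$. For polynomial data this gives a smoothed polynomial algorithm for one-parameter semidefinite programs.

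The smoothed bounds concern the perturbed problem and exact arithmetic, and we have not optimized their exponents. High-order extrapolation amplifies measurement noise, so Algorithm 1 suits planned motions rather than raw sensor signals. Noisy data and deadlines on every individual sample are not treated here.

## Appendix: Proof of Theorem 1

Fix $t$, and let $\bar a$ be the nominal value of $a$.

*Step 1: Change of variables.* Before conditioning, $a$ is Gaussian on $\mathcal H=T^\perp\oplus T$ with mean $\bar a$. The eigenvalues of its covariance $\Sigma$ lie in $[\sigma^2/(d\beta^2),1]$. Let $\phi$ be its density. Since $\|\Sigma^{-1}\|\le1/(\alpha b)$,

$$\phi(u)\le e^3\phi(u')\quad\text{if }\|u-\bar a\|\le3,\ \|u'-\bar a\|\le3,\ \|u-u'\|\le\alpha b. \tag{9}$$

After conditioning, the density of $a$ is at most $2\phi$. It is supported on a compact set $\mathcal A$ within distance $1$ of $\bar a$, and $\mathcal A\subset\Psi(\mathcal H)$. Put $U=\Psi^{-1}(\mathcal A)$. For $u\in U$,

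$$\|W(u)\|\le b,\qquad\|u-\Psi(u)\|\le\alpha b\le1,\qquad\varrho(u)\le\alpha b.$$

Substitute $a=\Psi(u)$, so that $da=\delta(u)\,du$. Then (8) and (9) give

$$\mathbb E\,[1/R]\lesssim\int_U\left(\frac1{\varrho(u)}+\gamma(u)\right)\phi(u)\,du. \tag{10}$$

*Step 2: Reduction to real directions.* We use the Brudnyi–Ganzburg inequality [23]. If $V\subset\mathbb R^d$ is a convex body, $E\subseteq V$ has positive measure, and $p$ is a real polynomial of degree at most $j$, then

$$\sup_V|p|\le(4d\,|V|/|E|)^j\sup_E|p|.$$

Let $\bar\gamma(u)$ be the mean of $\gamma(u,v)$ over the real unit ball. On at least half of that ball, $|\delta_j(u;v)|\le\delta(u)(2\bar\gamma)^j$ for all $j\ge1$. On the entire real ball, the bound $\delta(u)(16d\bar\gamma)^j$ follows. By polarization, passing to the complex ball costs a factor of at most $(2e)^j$. Hence

$$\gamma(u)=O(d)\,\bar\gamma(u). \tag{11}$$

*Step 3: Integration along a line.* Let $v$ be real with $\|v\|\le1$, and let $\|W(u')\|\le b+1$. We claim that

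$$\int_{|x|\le\varrho(u')/4}\gamma(u'+xv,v)\,dx=O(L^3). \tag{12}$$

The integral is unchanged by rescaling the line, so consider $\chi(z)=\delta(u'+z\varrho(u')v)$ on the unit disc. It satisfies $|\chi|\le3$. At the real points of the disc, $\|W\|\le b+2$, so $\chi\ge e^{-L}$ there. By Jensen's formula, $\chi$ has $O(L)$ zeros in $|z|\le1/2$.

For real $|x|\le1/4$, let $r(x)$ be the smaller of $1/4$ and the distance from $x$ to these zeros. Since $|\chi'|\le6$ on $|z|\le1/2$, we have $r(x)\ge e^{-L}/6$. Summing over the zeros gives

$$\int_{-1/4}^{1/4}\frac{dx}{r(x)}=O(L^2).$$

On $|z-x|<r(x)$, the function $\log(\chi/\chi(x))$ is holomorphic with real part at most $L+2$. By the Borel–Carathéodory inequality, its modulus is at most $1$ when $|z-x|\le r(x)/(2L+5)$. Cauchy's estimate then gives

$$\sup_{j\ge1}\left|\frac{\chi^{(j)}(x)}{j!\,\chi(x)}\right|^{1/j}\le\frac{3(2L+5)}{r(x)}.$$

This proves (12).

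The function $\varrho$ is 1-Lipschitz. Let $u\in U$, $|x|\le\varrho(u)/8$ and $u'=u-xv$. Then $\varrho(u')/\varrho(u)\in[7/8,9/8]$, so $|x|\le\varrho(u')/4$. Moreover, $\|W(u')\|\le b+1$ and (9) applies. Fubini's theorem and (12) yield

$$\begin{aligned}\int_U\gamma(u,v)\phi(u)\,du&=\int_U\int_{|x|\le\varrho(u)/8}\frac{4\gamma(u,v)\phi(u)}{\varrho(u)}\,dx\,du\\&=O(L^3)\int_{\mathcal H}\frac{\phi(u')}{\varrho(u')}\,du'.\end{aligned}$$

Average over $v$, and use (10) and (11), to obtain

$$\mathbb E\,[1/R]\lesssim\ell^3\int_{\mathcal H}\frac{\phi(u)}{g(W(u))}\,du. \tag{13}$$

*Step 4: Small eigenvalues.* The remaining integral is bounded by an integration by parts, in the spirit of Wegner's estimate [24]. Define the matrix function

$$\Theta(w)=\operatorname{arsinh}\big(w/(2\sqrt\mu)\big).$$

Its derivative is self-adjoint on $\mathcal H$. The eigenvalues of $D\Theta$ are divided differences of an increasing function, and so are nonnegative. They include $(w_i^2+4\mu)^{-1/2}$ for every $i$. Hence the trace of $D\Theta$ is at least $1/g(w)$.

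By (6), $DW=(J+\alpha I)^{-1}$ satisfies $\langle x,DWx\rangle\ge\alpha\|x\|^2/4$. Consequently,

$$\operatorname{div}(\Theta\circ W)=\operatorname{Tr}(D\Theta\,DW)\ge\frac{\alpha}{4g(W)}.$$

We also have

$$\|\Theta(w)\|\le\sqrt n\,(\ell+\|w\|),\qquad\|W(u)\|\le b+(\|u-\bar a\|+2)/\alpha.$$

The second bound follows by comparing $u$ with any point of $U$. Since $\Theta\circ W$ is Lipschitz, Gaussian integration by parts applies:

$$\int_{\mathcal H}\frac{\phi}{g(W)}\,du\le\frac4\alpha\int_{\mathcal H}\big\langle\Sigma^{-1}(u-\bar a),\Theta(W(u))\big\rangle\,\phi(u)\,du\lesssim\ell.$$

Together with (13), this proves the theorem. □
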